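# Sharp Sparsity Conditions for Estimating Long-Term Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short-term experiment can be combined with observational data to estimate a long-term treatment effect under latent unconfoundedness or under statistical surrogacy. We find the minimax rate in both models when each of four groups of nuisance functions is either sparse (linear or logistic) or unrestricted. We assume bounded data, strict overlap, and a well-conditioned sub-Gaussian design of dimension at least the sample size. Our lower bounds match when the relevant sparsity, or else the sample size, is below a power of the dimension smaller than one half. Under surrogacy, the root-$n$ rate requires one very sparse group at each of two stages. Under latent unconfoundedness this is not enough. Uniformly consistent estimation can be impossible even when the latent propensity scores and the covariate-specific long-term means each have only two nonzero coefficients. In each model, one polynomial-time estimator attains the minimax rate without knowing which groups are sparse. Under a similar restriction on the largest sparsity level, it is uniformly efficient whenever any estimator is.

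**Keywords:** Long-Term Treatment Effects, Minimax Lower Bounds, Sparsity

**JEL Codes:** C13, C14, C21, C55

## 1. Introduction

Experiments often record many covariates and many short-term outcomes, but end before the outcome of interest is realized. Chen and Ritzwoller (2023) derive efficient influence functions for two models in which an observational sample supplies that outcome. They show that debiased machine learning is efficient if the largest error in a propensity score, multiplied by the largest error in an outcome mean, is $o(n^{-1/2})$. They close by asking whether the weaker sparsity conditions known for ordinary average treatment effects extend to long-term effects.

This paper determines how far that extension can go. In either model the nuisance functions fall into four groups. At the first stage are propensity scores and outcome means that depend on covariates alone, with sparsity levels $k_1$ and $l_1$. At the second stage are scores and means that also depend on short-term outcomes, with levels $k_2$ and $l_2$. A level of $\infty$ leaves its group unrestricted. Define

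$$
\kappa=
\begin{cases}
(k_1\wedge l_1)+(k_2\wedge l_2) & \text{under statistical surrogacy},\\
(k_1\wedge l_1)+(k_2\wedge l_2)+(k_1\wedge l_2) & \text{under latent unconfoundedness},
\end{cases}
\tag{1}
$$

and let $\bar\kappa=\max\{k_1,l_1,k_2,l_2\}$. There are $p\ge n$ covariates and $p$ short-term outcomes. Section 2 states our boundedness, overlap and design conditions.

Our first contribution is a pair of lower bounds, given in Section 3. Suppose that $\log p=o(n)$ and $\bar\kappa\wedge(n/\log p)\le p^{\vartheta}$ for some $\vartheta<1/2$. Then no estimator improves on the rate

$$
n^{-1/2}+\min\{1,\ \kappa\log p/n\}. \tag{2}
$$

Moreover, no estimator has the efficient influence function, uniformly over the model, unless

$$
\kappa\log p=o(\sqrt n)\quad\text{and}\quad\bar\kappa\log p=o(n). \tag{3}
$$

The term $k_1\wedge l_2$ links the two stages. Such terms appear in the bias of standard longitudinal estimators, and sequentially doubly robust estimators remove them. We show that under latent unconfoundedness no estimator can remove this one. The example needs only a completely randomized experiment and one binary short-term outcome.

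Our second contribution, in Section 4, is an estimator that attains (2) and is efficient under (3). It consists of a few Lasso fits and one pass through the data, and uses no knowledge of the sparsity levels. At the usual Lasso rates, the condition of Chen and Ritzwoller (2023) reads $(k_1\vee k_2)(l_1\vee l_2)\log^2p=o(n)$. Condition (3) replaces this product of maxima with a sum of minima, and cannot be weakened.

Section 5 concludes. All proofs are in Appendix A.

### 1.1 Related literature

The two models are due to Athey, Chetty and Imbens (2020) and Athey, Chetty, Imbens and Kang (2020). Lal, Imbens and Hull (2026) study regularized surrogate indices built from many noisy proxies.

For single-stage problems, root-$n$ estimation is possible with a very sparse outcome mean (Athey, Imbens and Wager, 2018) or a very sparse propensity score (Wang and Shah, 2024). See also Bradic, Wager and Zhu (2019) and, for general learners, Gu, Yin, Cai and Fan (2026). The closest upper bound is that of Liu, Wang and Wang (2024). Their doubly calibrated estimator is root-$n$ consistent when either function is very sparse and the other is arbitrary. We borrow their idea of calibrating each nuisance estimate against the other. They do not treat nested functionals or establish efficiency.

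For two-stage problems, Viviano and Bradic (2021) assume sparse outcome means at both stages. Bradic, Ji and Zhang (2024) restrict products of sparsity levels. Zhang, Ji and Bradic (2021) allow one misspecified model per stage, but require the fitted models to have sparse limits. Our first-stage residual is the sequentially doubly robust one of Luedtke, Sofrygin, van der Laan and Carone (2017) and Rotnitzky, Robins and Babino (2017).

Our lower bounds mix over sparse supports, as in Cai and Guo (2017) and Javanmard and Montanari (2018). The within-stage terms in (1) are analogues of their bounds. To our knowledge, the cross-stage term in the sparse minimax rate, the characterization (3) and the matching estimator are new.

We calibrate by defensive forecasting (Vovk, Takemura and Shafer, 2005; Perdomo and Recht, 2025). Farina and Perdomo (2026) compute such forecasts through variational inequalities, and Noarov and Roth (2026) test forecasts against their own residuals. Evaluating each fitted score on the next observation follows Luedtke and van der Laan (2016).

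### 1.2 Notation

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The $\ell_q$ norm of a vector is $\|\cdot\|_q$, and the $L^q(P)$ norm of a function is $\|\cdot\|_{P,q}$. Positive constants $c$ and $C$ may change from line to line. They depend only on $\vartheta$ and on the constant $B$ introduced below.

## 2. Problem Formulation

### 2.1 Data and Estimand

We observe $n$ independent and identically distributed units. The indicator $G$ equals one in the observational sample and zero in the experiment, and $\pi=P(G=1)$. Each unit has a binary treatment $W$, covariates $X\in\mathbb R^p$ whose first coordinate is one, short-term outcomes $S=S(W)\in\mathbb R^p$, and a long-term outcome $Y=Y(W)$. Let $Z=(X,S)$. The outcome $Y$ is recorded only if $G=1$. We write $O$ for the recorded data on a unit. The estimand is

$$\tau=E[Y(1)-Y(0)\mid G=1].$$

### 2.2 Identifying Assumptions

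In both models, the potential outcomes are jointly independent of $G$ given $X$, and of $W$ given $X$ and $G=0$.

**Definition 2.1.** In the *Latent Unconfounded Treatment Model*, $W$ is recorded in both samples, and $W\perp Y(w)\mid S(w),X,G=1$ for each $w$.

**Definition 2.2.** In the *Statistical Surrogacy Model*, $W$ is recorded only in the experiment, $W\perp Y\mid Z,G=0$, and $G\perp Y\mid Z$.

### 2.3 Nuisance Functions

The scores $\gamma(x)$ and $\gamma(s,x)$ are the conditional probabilities of $G=1$ given $X$ and given $Z$. The scores $\varrho(x)$ and $\varrho(s,x)$ are the corresponding probabilities of $W=1$ in the experiment. We put $\varrho_1=\varrho$ and $\varrho_0=1-\varrho$. The *latent propensity score* is

$$\rho_w(s,x)=P(W=w\mid S(w)=s,X=x,G=1).$$

The outcome means are $\mu_w(s,x)=E[Y\mid Z=z,W=w,G=1]$ and $\nu(s,x)=E[Y\mid Z=z,G=1]$. Their conditional expectations given $X=x$, $W=w$ and $G=0$ are $\bar\mu_w(x)$ and $\bar\nu_w(x)$. These are the nuisance functions of Chen and Ritzwoller (2023). We group them as follows.

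| Group | Latent Unconfounded Treatment | Statistical Surrogacy | Level |
|---|---|---|---|
| First-stage scores | $\gamma(x),\ \varrho(x)$ | $\gamma(x),\ \varrho(x)$ | $k_1$ |
| First-stage means | $\bar\mu_0,\ \bar\mu_1$ | $\bar\nu_0,\ \bar\nu_1$ | $l_1$ |
| Second-stage scores | $\rho_0,\ \rho_1$ | $\gamma(s,x),\ \varrho(s,x)$ | $k_2$ |
| Second-stage means | $\mu_0,\ \mu_1$ | $\nu$ | $l_2$ |

Fix a known constant $B\ge10$.

**Assumption 2.1 (Regularity).** Almost surely, $|Y|\le1$, $\|Z\|_\infty\le1$, and $P(G=g,W=w\mid Z)\ge1/B$ for all $g$ and $w$. For every unit vector $v$,

$$E(v'Z)^2\ge1/B\quad\text{and}\quad E\exp\{(v'Z)^2/B^2\}\le2.$$

**Assumption 2.2 (Sparsity).** Each level lies in $\{2,3,\dots,\infty\}$. In a group with a finite level, each mean equals a linear index of its arguments, and each score equals the logistic transform of such an index. The number of nonzero coefficients in the index is at most the level, and the index is almost surely bounded by $B$ in absolute value.

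For either model, let $\mathcal P$ be the set of distributions that satisfy it together with Assumptions 2.1 and 2.2.

A common notation covers both models. Fix an arm $w$ and let $D=(1-G)1\{W=w\}$. Let $R=G\,1\{W=w\}$ under latent unconfoundedness and $R=G$ under surrogacy. Write $(m_1,m_2)$ for $(\bar\mu_w,\mu_w)$ or $(\bar\nu_w,\nu)$, respectively. Define

$$a_1(x)=\frac{P(G=1\mid X=x)}{P(D=1\mid X=x)},\qquad a_2(z)=\frac{P(D=1\mid Z=z)}{P(R=1\mid Z=z)}.$$

Both lie in $[0,B]$. By Bayes' rule,

$$
a_1=\frac{\gamma(x)}{(1-\gamma(x))\varrho_w(x)},\qquad
a_2=\begin{cases}1/(a_1\rho_w)&\text{under latent unconfoundedness},\\[2pt]
\varrho_w(s,x)(1-\gamma(s,x))/\gamma(s,x)&\text{under surrogacy}.\end{cases}
\tag{4}
$$

Chen and Ritzwoller (2023, Sections 2 and 3) show that $\theta_w=E[Y(w)\mid G=1]$ equals $E[m_1(X)\mid G=1]$. They also show that, without sparsity restrictions, the efficient influence function for $\tau$ is

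$$
\psi_P=\frac{\Gamma^{1}-\Gamma^{0}-G\tau}{\pi},\qquad
\Gamma^w=Gm_1+a_1\{D(m_2-m_1)+Ra_2(Y-m_2)\}.
\tag{5}
$$

## 3. Lower Bounds

### 3.1 Rates of Convergence

**Theorem 3.1.** *Fix $\vartheta\in(0,1/2)$. In either model, for all sufficiently large $n$, all $p$ with $n\le p\le e^n$, and all sparsity levels,*

$$
\inf_{\hat\tau}\sup_{P\in\mathcal P}\{E_P(\hat\tau-\tau)^2\}^{1/2}
\ge c\left[\frac1{\sqrt n}+\min\left\{1,\frac{(\kappa\wedge p^\vartheta)\log p}{n}\right\}\right].
$$

*The bound holds even if it is known that $\varrho(x)=1/2$.*

Under latent unconfoundedness, either the first-stage means or the latent propensity scores determine the estimand on their own:

$$
\tau=E[\bar\mu_1-\bar\mu_0\mid G=1]=E\left[\frac{WY}{\rho_1}-\frac{(1-W)Y}{\rho_0}\,\Big|\,G=1\right].
$$

One might therefore expect estimation to be easy when both are simple. Taking $\vartheta=1/3$ in Theorem 3.1 shows otherwise.

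**Corollary 3.1.** *In the Latent Unconfounded Treatment Model, let $l_1=k_2=2$, $k_1=l_2=\infty$ and $n^3\le p\le e^n$. Then the minimax risk is bounded away from zero.*

With the same four levels, the rate under surrogacy is $n^{-1/2}+\log p/n$, by Theorem 4.1 below.

**Remark 3.1.** The example behind the cross-stage term has a simple interpretation. Suppose that treated units have slightly better short-term outcomes in the observational sample than in the experiment. There are two explanations.

In the first, the covariates are irrelevant and units select into treatment on their short-term outcomes. The observational comparison is then biased.

In the second, treatment is random in both samples. The experiment under-represents units whose covariates raise the short-term outcome but have no effect on the long-term outcome. The observational comparison is then correct.

Both explanations have constant $\bar\mu_w$ and nearly constant $\rho_w$. The second has a weak dependence on many covariates in $\gamma$ and $\mu_1$, which no test detects. The two explanations give different values of $\tau$.

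**Remark 3.2.** The models differ because their second-stage scores describe different things. The score $\gamma(s,x)$ includes selection into the experiment, so its sparsity excludes the second explanation. The latent propensity score describes only selection into treatment. Chen and Ritzwoller (2023) find that knowledge of $\gamma(x)$ changes the efficiency bound. Here, knowing that $\gamma(x)$ and $\varrho(x)$ are constant allows $k_1=2$, and turns the problem in Corollary 3.1 into one with rate $n^{-1/2}+\log p/n$.

### 3.2 Efficiency

Let $p$ and the sparsity levels depend on $n$. We call an estimator *uniformly efficient* if

$$\sqrt n(\hat\tau-\tau)-\frac1{\sqrt n}\sum_{i=1}^n\psi_P(O_i)\to0$$

in probability, uniformly over $P\in\mathcal P$.

**Theorem 3.2.** *Suppose that $p\ge n$, $\log p=o(n)$, and $\bar\kappa\wedge(n/\log p)\le p^\vartheta$ for a fixed $\vartheta\in(0,1/2)$. In either model, a uniformly efficient estimator exists only if (3) holds.*

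An unrestricted nuisance group is therefore compatible with the root-$n$ rate in this regime, but not with uniform efficiency.

## 4. Estimation

### 4.1 Construction

We split the sample into halves. One half produces Lasso pilots, any of which may be misspecified. The other half is processed in sequence, and each observation is scored with nuisance forecasts calibrated on its predecessors. Fix an arm $w$ and let $\lambda=\sqrt{\log p/n}$.

**Pilots.** Let $\chi$ be a fixed smooth function that equals the identity on $[-B,B]$ and is constant on each side of $[-B-1,B+1]$. For a link $\ell$, choose $\Psi$ with $\Psi'(0)=\ell(0)$ and $\Psi''=\ell'\circ\chi$. Given an indicator $I$, a response $\Upsilon$ and regressors $V$, let $\hat\beta$ minimize

$$\text{the sample mean of }\{I\Psi(b'V)-\Upsilon\, b'V\}\ +\ C_1\lambda\|b\|_1$$

over $\|b\|_2\le B^2$, to within $\lambda^2$. Here $C_1$ is a sufficiently large constant. The fitted function is $\ell(\chi(\hat\beta'V))$. We divide the first half into three parts of nearly equal size and make the following fits.

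| Part | Function | $I$ | $\Upsilon$ | $V$ | Link |
|---|---|---|---|---|---|
| 1 | $\gamma$ | $1$ | $G$ | $X$; also $Z$ under surrogacy | logistic |
| 1 | $\varrho$ | $1-G$ | $(1-G)W$ | $X$; also $Z$ under surrogacy | logistic |
| 1 | $m_2$ | $R$ | $RY$ | $Z$ | identity |
| 2 | $1/\rho_w$ | $R$ | $D\hat a_1$ | $Z$ | $1+e^u$ |
| 3 | $m_1$ | $D$ | $D\hat m_2+R\hat a_2(Y-\hat m_2)$ | $X$ | identity |

Part 2 is used only under latent unconfoundedness. The pilots $\hat a_1$ and $\hat a_2$ come from substitution in (4).

Each pilot is a fixed bounded function of at most three fitted indices, with bounded first and second derivatives. Let the *dictionary* $\mathcal D_j$ consist of the partial derivatives of $\hat a_j$ and $\hat m_j$ with respect to the coefficients of those indices. It contains $O(p)$ uniformly bounded functions, of $x$ if $j=1$ and of $z$ if $j=2$.

**Tests.** Given forecasts $(\alpha_1,f_1)$ of $(a_1,m_1)$ and $(\alpha_2,f_2)$ of $(a_2,m_2)$, define the residuals

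$$
\begin{aligned}
e_1^a&=G-D\alpha_1, & e_1^m&=D(f_2-f_1)+R\alpha_2(Y-f_2),\\
e_2^a&=D-R\alpha_2, & e_2^m&=R(Y-f_2).
\end{aligned}
$$

Let $\Phi_j=\{\hat a_j-\alpha_j,\ \hat m_j-f_j\}\cup\mathcal D_j$. There are two kinds of tests.

- The *first-stage tests* are $\phi e_1^a$ and $\phi e_1^m$, for $\phi\in\Phi_1$.
- The *second-stage tests* are $u\phi e_2^a$ and $u\phi e_2^m$, for $u\in\{1,\alpha_1,\hat a_1-\alpha_1\}\cup\mathcal D_1$ and $\phi\in\Phi_2$. We omit pairs in which both $u$ and $\phi$ come from dictionaries.

The sixteen tests that involve no dictionary are called *principal*. Give each test $g$ a weight $q_g$, spreading mass $1/2$ evenly over the principal tests and mass $1/2$ evenly over the $O(p)$ others.

The forecasts $(\alpha_j,f_j)$ take values in the boxes

$$\mathcal B_1=[0,B]\times[-3B^2,3B^2],\qquad\mathcal B_2=[0,B]\times[-1,1].$$

All tests are then bounded by a constant $C_0$.

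**Forecasts.** Let $O_1,\dots,O_N$ be the second half of the sample. Write $g_t$ for the test $g$ formed with the forecasts of round $t$. For each integer $0\le i\le\log_2\sqrt N$ and each $\eta=\pm2^i/(2C_0\sqrt N)$, set

$$
q_{g,\eta}=\frac{q_g}{4(i+1)^2},\qquad
Q_t(g,\eta)=q_{g,\eta}\prod_{r\le t}\{1+\eta g_r(O_r)\}.
$$

In round $t$, collect the coefficients of the four residuals in

$$\sum_{g,\eta}\eta\,Q_{t-1}(g,\eta)\,g=\sum_{j=1}^2(H_j^ae_j^a+H_j^me_j^m).$$

At each $x$, the vector $H_1=(H_1^a,H_1^m)$ is an affine function of $(\alpha_1,f_1)$. Once that pair is chosen, $H_2=(H_2^a,H_2^m)$ is an affine function of $(\alpha_2,f_2)$ at each $z$. For $j=1$ and then $j=2$, choose $v=(\alpha_j,f_j)\in\mathcal B_j$ so that

$$H_j(v)'(y-v)\le0\quad\text{for all }y\in\mathcal B_j. \tag{6}$$

A solution exists by Brouwer's theorem, applied to the projection of $v+H_j(v)$ onto $\mathcal B_j$. We take the lexicographically smallest solution. It is found by checking nine linear systems, since each coordinate of $v$ is at its lower limit, at its upper limit, or makes its coordinate of $H_j$ vanish.

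**Definition 4.1.** Score observation $t$ by $\Gamma_t^w=Gf_1+\alpha_1e_1^m$, using the forecasts of round $t$. Repeat for both arms, and again with the halves exchanged. The estimator $\hat\tau$ is the sum of $\Gamma_t^1-\Gamma_t^0$ over all $n$ observations, divided by $\sum_iG_i$ and truncated to $[-3,3]$. It is zero if $\sum_iG_i=0$.

The forecasts of round $t$ need only be computed at $Z_t$. After the convex pilot fits, the estimator takes $O(np\log n)$ arithmetic operations.

### 4.2 Large-Sample Theory

**Theorem 4.1.** *Let $p\ge n\ge6$. In either model and for all sparsity levels, the estimator in Definition 4.1 satisfies*

$$\sup_{P\in\mathcal P}\{E_P(\hat\tau-\tau)^2\}^{1/2}\le C\left[\frac1{\sqrt n}+\min\left\{1,\frac{\kappa\log p}{n}\right\}\right].$$

**Theorem 4.2.** *If $p\ge n$ and (3) holds, the same estimator is uniformly efficient.*

**Remark 4.1.** In the setting of Theorem 3.1, the minimax rate is thus (2) whenever $\kappa\wedge(n/\log p)\le p^\vartheta$. Call a group *very sparse* if its level is $O(\sqrt n/\log p)$. Under latent unconfoundedness, the root-$n$ rate is attained if any one of the pairs $(l_1,l_2)$, $(k_1,k_2)$ or $(k_1,l_2)$ is very sparse, with the other two groups unrestricted. The fourth pair, $(l_1,k_2)$, suffices only under surrogacy.

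## 5. Conclusion

Under our regularity and dimension conditions, (2) is the minimax rate for the long-term treatment effect and (3) is necessary and sufficient for uniform efficiency. The single-stage sparsity conditions extend stage by stage under surrogacy. Latent unconfoundedness imposes one more condition, which ties selection into the experiment to the long-term outcome regression.

Our lower bounds do not determine the rate when sparsity exceeds $\sqrt p$. We have assumed exact sparsity and bounded data. The constants in the estimator were chosen for the proofs, and we make no claim about its performance in small samples.

## Appendix A. Proofs

### A.1 Least Favorable Distributions

Let $Y$, the coordinates of $S$ and the nonconstant coordinates of $X$ take values $\pm1$. Put $\sigma_G=2G-1$ and $\sigma_W=2W-1$. We specify densities of $(G,W,Z,Y)$ relative to the uniform distribution, and then delete the unrecorded variables. Deletion cannot increase total variation distance.

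Fix an integer $1\le k\le p^\vartheta\wedge(n/\log p)$. Let $\delta^2=c_0k\log p/n$, where $c_0\le10^{-4}$ is chosen in Lemma A.2. Let $V$ be either $S$ or the nonconstant part of $X$, and let $U$ collect all other variables. Fix $k$ disjoint blocks of $L=\lfloor(p-1)/k\rfloor$ coordinates of $V$. For a set $A$ containing one coordinate from each block, define

$$h=\frac{\delta}{\sqrt k}\sum_{j\in A}V_j,\qquad\mathcal E=\{|h|\le1/10\}.$$

Let each of $h_1$ and $h_2$ be either $h$ or zero. The distribution $P_A$ has density $F(h,U)$ proportional to $1_{\mathcal E}$ times one of the following expressions. Examples L1–L3 are for latent unconfoundedness, and S1–S2 are for surrogacy.

| Example | $V$ | Expression | Levels of $h_1,h_2$ |
|---|---|---|---|
| L1 | $X$ | $(1+\sigma_G\tanh h_1)(1+S_1h_2)(1+WYS_1/2)$ | $k_1,l_1$ |
| L2 | $S$ | $(1+G\sigma_W\tanh h_1)(1+WYh_2)$ | $k_2,l_2$ |
| L3 | $X$ | $(1+\sigma_G\tanh h_1)(1+S_1h_2)(1+WY(S_1-h_2)/2)$ | $k_1,l_2$ |
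| S1 | $X$ | $(1+4(e^{h_1}-1)S_2)(1+h_2S_1S_3)\big(1+\frac{GS_2+(1-G)\sigma_WS_1}{4}\big)(1+YS_3/2)$ | $k_1,l_1$ |
| S2 | $S$ | $(1+(1-G)\sigma_W\tanh h_1)(1+Yh_2)$ | $k_2,l_2$ |

Let $P_0$ be obtained from $P_A$ by replacing $V$ with an independent uniform vector. It does not depend on $A$. Its density $\bar F(U)$ is the uniform average of $F(h,U)$ over $V$.

Write $E_{\mathrm u}$ for uniform expectation and $E_*$ for uniform expectation conditional on $\mathcal E$. By Chebyshev's inequality, $E_{\mathrm u}1_{\mathcal E^c}\le100\delta^2\le1/100$. For a unit vector $v$, the uniform law of $|v'Z|$ is that of the absolute value of a Rademacher sum with variance one. Its fourth moment is at most three, so the Cauchy–Schwarz inequality gives

$$E_{\mathrm u}[(v'Z)^21_{\mathcal E}]\ge1/2,\qquad\text{and in particular}\qquad E_*h^2\ge\delta^2/2. \tag{7}$$

Put $\Delta=E_*[h_2\tanh h_1]$, which lies in $[0,1/100]$.

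**Lemma A.1.** *The distribution $P_0$ belongs to $\mathcal P$. So does $P_A$, provided that the level listed for each nonzero $h_i$ is at least $k+1$. All these distributions have $\varrho(x)=1/2$.*

*Proof.* We check sparsity, regularity and the identifying assumptions in turn.

*Sparsity.* Direct summation, using the symmetry of $h$ on $\mathcal E$, gives the following under $P_A$. Scores of the relevant model that are not listed equal $1/2$, and means that are not listed are constant.

- L1: $\operatorname{logit}\gamma(x)=2h_1$, $\mu_1=s_1/2$ and $\bar\mu_1=h_2/2$.
- L2: $\operatorname{logit}\rho_1=-\operatorname{logit}\rho_0=2h_1$ and $\mu_1=h_2$.
- L3: $\operatorname{logit}\gamma(x)=2h_1$, $\mu_1=(s_1-h_2)/2$ and $\bar\mu_1=0$.
- S1: $\operatorname{logit}\gamma(x)=h_1$, $\bar\nu_1=-\bar\nu_0=h_2/8$, $\nu=s_3/2$, $\varrho(s,x)=(1+s_1/4)/2$ and $\operatorname{logit}\gamma(s,x)=\log(1+s_2/4)$.
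- S2: $\operatorname{logit}\varrho(s,x)=2h_1$ and $\nu=h_2$.

Here $\rho_w$ is computed as

$$\rho_w(s,x)=\frac{P(W=w,S=s\mid X=x,G=1)}{p_w(s\mid x)}, \tag{8}$$

where $p_w(s\mid x)=P(S=s\mid X=x,W=w,G=0)$.

Under $P_0$, all first-stage functions are constant, with $\varrho(x)=1/2$. In L2 and S2 the second-stage functions are also constant. In S1 they are the same as under $P_A$. In L1 and L3 they depend only on $s_1$. In those two examples $E[S_1\mid G]=\sigma_G\Delta$, so

$$\rho_w=\frac{1+\Delta s_1}{2(1-\Delta s_1)}.$$

A function of one binary coordinate is an index with two coefficients, under either link. All indices above are bounded by $B$.

*Regularity.* Every example has $P_A(G=g,W=w\mid Z)\ge1/6$, and averaging preserves this under $P_0$. The density of $Z$ lies in $[1/3,2]$ on $\mathcal E$ under $P_A$, and everywhere under $P_0$. By (7), $E(v'Z)^2\ge1/6$. The even moments of a Rademacher sum are at most the Gaussian ones, so $E_{\mathrm u}\exp\{(v'Z)^2/100\}<1.1$. Hence $E\exp\{(v'Z)^2/B^2\}\le1.2$.

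*Identifying assumptions.* The ratio (8) is below one in every case. For L1–L3 this follows from the values above. In S1 it is at most $(5/6)e^{1/10}$, and in S2 it is at most $1/1.8$.

Given $X$ and $G=1$, draw $(W,S(W))$ from its specified law. If $W=1-w$, draw $S(w)$ from the mass function

$$\frac{p_w(s\mid X)\{1-\rho_w(s,X)\}}{P(W=1-w\mid X,G=1)}.$$

Then $S(w)$ has conditional law $p_w$, and its latent propensity score is (8). Given all these variables, draw each $Y(w)$ independently from the specified law of $Y$ given $S=S(w)$, $X$, $W=w$ and $G=1$.

For $G=0$, use the same law of the potential outcomes given $X$, and assign $W$ by an independent fair coin. This reproduces the law of the recorded data and satisfies the independence conditions of the Latent Unconfounded Treatment Model. In S1 and S2 the law used to draw $Y(w)$ does not depend on $w$, so the conditions of Definition 2.2 hold as well. ∎

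**Lemma A.2.** *Let $\bar P$ be the average of $P_A^n$ over all sets $A$. If $c_0$ is small enough, the total variation distance between $\bar P$ and $P_0^n$ tends to zero as $p\to\infty$, uniformly in $n$ and $k$.*

*Proof.* Fix $U$. The function $F(h,U)$ is symmetric in the coordinates in $A$, so it has an expansion $\sum_{J\subseteq A}b_{|J|}\prod_{j\in J}V_j$. Let $h'$ correspond to a second set $A'$, and let $r=|A\cap A'|$. Under the uniform law,

$$
\operatorname{Cov}\{F(h,U),F(h',U)\}=\sum_{j\ge1}\binom rjb_j^2
\le\frac rk\sum_{j\ge1}\binom kjb_j^2=\frac rk\operatorname{Var}F(h,U).
$$

This is a form of the correlation inequality of Dembo, Kagan and Shepp (2001).

We have $|F(h,U)-F(0,U)|\le C|h|$ both on and off $\mathcal E$, so the variance is at most $C\delta^2$. Also $\bar F\ge c$. These constants do not depend on $c_0$. Therefore

$$E_{P_0}\left[\frac{dP_A}{dP_0}\frac{dP_{A'}}{dP_0}\right]\le1+\frac{C\delta^2r}{k}.$$

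For independent uniform $A$ and $A'$, the overlap $r$ is binomial with parameters $k$ and $1/L$. For large $p$ we have $L\ge p/(2k)$, and so

$$1+\chi^2(\bar P,P_0^n)\le E\,p^{Cc_0r}\le\exp(kp^{Cc_0}/L)\le\exp(2p^{2\vartheta+Cc_0-1}).$$

Choose $c_0$ with $Cc_0<1-2\vartheta$. ∎

**Lemma A.3.** *If $h_1=h_2=h$, then $\tau(P_A)$ does not depend on $A$, and $|\tau(P_A)-\tau(P_0)|\ge c\delta^2$.*

*Proof.* The first claim follows from symmetry. By (7), $\Delta\ge c\delta^2$.

In L1 and L3, $\mu_0=0$ under both distributions. Under $P_0$ we can write $\mu_1=b_0+b_1s_1$, where $b_1\ge1/2-1/20$ because $|h|\le1/10$. Hence $\tau(P_0)=b_0-b_1\Delta$. Under $P_A$ we have $\rho_1=1/2$, so $\tau(P_A)=E[Y\mid G=1,W=1]$. This expectation is the same under $P_A$ and $P_0$, and equals $b_0+b_1\Delta$.

In L2, $\tau(P_A)=E_*h=0$ and $\tau(P_0)=\Delta$. In S2, $\tau(P_A)=2\Delta$ and $\tau(P_0)=0$. In S1, $\tau(P_0)=E_*h/4=0$, while

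$$\tau(P_A)=\frac{E_*[he^h]}{4E_*e^h}=\frac{E_*[h\sinh h]}{4E_*\cosh h}\ge c\delta^2.\qquad∎$$

### A.2 Proof of Theorem 3.1

Let $k_0\ge\kappa/3$ be the largest term in (1). Use the example whose two levels form that term, with $h_1=h_2=h$ and

$$k=\lfloor(k_0-1)\wedge p^\vartheta\wedge(n/\log p)\rfloor. \tag{9}$$

By Lemma A.1, all the distributions lie in $\mathcal P$. By Lemma A.2, $\bar P$ and $P_0^n$ are eventually within $1/2$ in total variation. Every estimator therefore errs by at least $|\tau(P_A)-\tau(P_0)|/2$ with probability at least $1/4$ under one of them. Lemma A.3 gives the second term of the bound.

For the first term, use the densities $\{1+(1-G)\sigma_WS_1/4\}(1+bYS_1)$ with $b=0$ and $b=1/(2\sqrt n)$. Every nuisance function depends at most on $s_1$, the ratio (8) lies in $[2/5,2/3]$, and $\varrho(x)=1/2$. The proof of Lemma A.1 places both distributions in $\mathcal P$, in either model. Here $\tau=b/2$, and the $\chi^2$ divergence between the two samples is at most $e^{1/4}-1$. The same testing argument gives $c/\sqrt n$. ∎

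### A.3 Proof of Theorem 3.2

Suppose that $\hat\tau$ is uniformly efficient. The functions $\psi_P$ have mean zero and are uniformly bounded.

**First condition.** Suppose that $\kappa\log p\ge c\sqrt n$ along a subsequence. The example in Section A.2 then has $|\tau(P_A)-\tau(P_0)|\ge c/\sqrt n$. By the central limit theorem, possibly with a degenerate limit, $\hat\tau$ is strictly closer to the true one of these two values with probability at least $1/2+c-o(1)$. This holds under $P_0$ and uniformly under the $P_A$, which contradicts Lemma A.2.

**Second condition.** Suppose that one of the four levels, say $k_0$, is at least $cn/\log p$ along a subsequence. Among L1, L2, S1 and S2, take the example for the model that lists this level. Set the corresponding $h_i$ equal to $h$ and the other to zero, and choose $k$ as in (9). Then $\delta\ge c$.

By Lemma A.2, the linear expansion of $\hat\tau$ under $P_0$ also holds in probability under $\bar P$. It therefore holds under $P_A^n$ for some sequence of sets $A$. Subtracting it from the expansion under $P_A$ shows that

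$$\frac1{\sqrt n}\sum_{i=1}^n(\psi_{P_A}-\psi_{P_0})(O_i)$$

differs from a constant by $o_{P_A}(1)$. The summands are bounded, so the central limit theorem forces $\operatorname{Var}_{P_A}(\psi_{P_A}-\psi_{P_0})\to0$.

The function $\psi_{P_0}$ depends only on $U$. This variance is therefore at least $E\operatorname{Var}_{P_A}(\psi_{P_A}\mid U)$. By (5), $\pi\psi_{P_A}$ takes the following values on events whose probabilities are bounded away from zero.

| Level | Event | Latent Unconfounded Treatment | Statistical Surrogacy |
|---|---|---|---|
| $k_1$ | $G=0,\ W=1$ | $e^{2h}S_1$ | $e^hS_3$ |
| $l_1$ | $G=0,\ W=1$ | $S_1-h$ | $S_3-h/4$ |
| $k_2$ | $G=1,\ W=1$ | $2Y/(1+\tanh h)$ | $2Y\tanh h$ |
| $l_2$ | $G=0,\ W=1$ | $2h$ | $2h$ |

Each entry has a derivative in $h$ that is bounded away from zero on $[-1/10,1/10]$. The conditional density of $V$ given $U$ is at least $c$ on $\mathcal E$, so (7) gives $\operatorname{Var}_{P_A}(h\mid U)\ge c\delta^2$. The variance is thus bounded away from zero, a contradiction. ∎

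### A.4 Auxiliary Lemmas for the Estimator

Call a function $u$ *$k$-small at stage $j$* if $u=\sum_{\phi\in\mathcal D_j}b_\phi\phi+r$, where

$$\|b\|_1\le Ck\lambda,\qquad\|r\|_{P,1}+\|u\|_{P,2}^2\le Ck\lambda^2.$$

Let $k_2^+=k_1+k_2$ under latent unconfoundedness and $k_2^+=k_2$ under surrogacy. Put $\kappa_2=k_2^+\wedge l_2$. In both models,

$$(k_1\wedge l_1)+\kappa_2\le\kappa. \tag{10}$$

**Lemma A.4.** *Let $p\ge n$. With probability at least $1-C/n$, each pilot error below is $k$-small at its stage for the stated $k$, provided that $k\lambda^2\le c$:*

$$
a_1-\hat a_1:\ k_1,\qquad m_2-\hat m_2:\ l_2,\qquad a_2-\hat a_2:\ k_2^+,\qquad m_1-\hat m_1:\ l_1+\kappa_2.
$$

*Proof.* Consider one fit, conditionally on the earlier parts of the sample. Suppose that its target is $\ell(\beta'V)$ with $\|\beta\|_0\le k$, and that

$$|E[\{\Upsilon-I\ell(\beta'V)\}v'V]|\le\omega\|v\|_2\quad\text{for all }v.$$

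Our assumptions give $\|\beta\|_2\le B^2$. Put $\epsilon^2=k\lambda^2+\omega^2$ and $d=\hat\beta-\beta$. We claim that, if $\epsilon$ is below a small constant, then with probability at least $1-C/n$,

$$\|d\|_2^2+\lambda\|d\|_1\le C\epsilon^2. \tag{11}$$

The gradient of the unpenalized loss at $\beta$ is an average of vectors with bounded coordinates. By Hoeffding's inequality, it is within $C_1\lambda/2$ of its mean in $\ell_\infty$, with probability at least $1-C/p$. Let $\hat\Sigma$ be the sample mean of $IVV'$. We have $\Psi''\ge c$ and $\|\hat\beta\|_1-\|\beta\|_1\ge\|d\|_1-2\sqrt k\|d\|_2$. Comparing the objective at $\hat\beta$ and $\beta$ therefore gives

$$d'\hat\Sigma d+\lambda\|d\|_1\le C(\epsilon\|d\|_2+\epsilon^2). \tag{12}$$

We use Lemma 1 of Loh and Wainwright (2012), with no measurement error. It concerns $m\ge C\log q$ independent copies of a centered sub-Gaussian vector in $\mathbb R^q$ whose covariance has eigenvalues bounded below. It states that, with probability at least $1-Ce^{-cm}$, their sample second moment matrix satisfies

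$$v'\hat\Sigma v\ge c\|v\|_2^2-C\frac{\log q}{m}\|v\|_1^2\quad\text{for all }v.$$

Apply it to $IV$ multiplied by an independent random sign, which leaves $\hat\Sigma$ unchanged. Assumption 2.1 supplies its conditions. Using (12) to bound $\lambda\|d\|_1$, we obtain

$$d'\hat\Sigma d\ge(c-C\epsilon^2)\|d\|_2^2-C\epsilon^4.$$

Together with (12), this yields $\|d\|_2\le C\epsilon$ and then (11).

The fits in Part 1 have $\omega=0$. In Part 2, (4) gives

$$E[(D\hat a_1-R/\rho_w)v'Z]=E[D(\hat a_1-a_1)v'Z],$$

so $\omega^2\le Ck_1\lambda^2$. In Part 3,

$$E[(\Upsilon-Dm_1)v'X]=-E[R(a_2-\hat a_2)(m_2-\hat m_2)v'X].$$

Both errors on the right are bounded, and one has squared $L^2$ norm at most $C\kappa_2\lambda^2$. Hence $\omega^2\le C\kappa_2\lambda^2$.

Finally, expand each true function around the fitted coefficients of its pilot. The linear term is a combination of dictionary elements whose coefficients are the entries of the vectors $d$. The remainder is at most $C\sum(d'V)^2$ and the whole error is at most $C\sum|d'V|$, where the sums run over at most three indices. Now apply (11). ∎

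For a function $u_t(O)$ built from the forecasts of round $t$, write

$$\bar Eu=\frac1N\sum_{t=1}^N\int u_t\,dP.$$

For a function $u$ of $X$, which may also depend on $t$, let

$$J(u)=\bar E[Ru(a_2-\alpha_2)(m_2-f_2)].$$

Conditioning on $Z$ and on $X$ gives the identities

$$
\begin{aligned}
\bar E[ue_1^a]&=\bar E[Du(a_1-\alpha_1)], & \bar E[ue_1^m]&=\bar E[Du(m_1-f_1)]-J(u),\\
\bar E[ve_2^a]&=\bar E[Rv(a_2-\alpha_2)], & \bar E[ve_2^m]&=\bar E[Rv(m_2-f_2)],
\end{aligned}
\tag{13}
$$

for functions $u$ of $X$ and $v$ of $Z$. They also hold in each round separately.

**Lemma A.5.** *For any values of the pilots, there is a random variable $\Xi\ge1$ with $E\Xi^2\le C$ such that, for every test $g$ and every integer $0\le i\le\log_2\sqrt N$,*

$$\sqrt N\,|\bar Eg|\le C\left[2^i\bar Eg^2+2^{-i}\{\Xi+\log(1/q_g)+\log(i+2)\}\right]. \tag{14}$$

*Proof.* Let $M_t=\sum_{g,\eta}Q_t(g,\eta)$. It is nonnegative because $|\eta g|\le1/2$, and $M_0\le1$. By (13), the conditional mean of $M_t-M_{t-1}$ given the past is

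$$E[D\{H_1^a(a_1-\alpha_1)+H_1^m(\tilde m_1-f_1)\}]+E[R\{H_2^a(a_2-\alpha_2)+H_2^m(m_2-f_2)\}],$$

where

$$\tilde m_1=m_1-\frac{E[R(a_2-\alpha_2)(m_2-f_2)\mid X]}{P(D=1\mid X)}.$$

Whatever the second-stage forecasts, $|\tilde m_1|\le1+2B^2$. Thus $(a_1,\tilde m_1)\in\mathcal B_1$ and $(a_2,m_2)\in\mathcal B_2$. By (6), both expressions in braces are nonpositive, so $M_t$ is a supermartingale.

Next define

$$M_t'=\sum_{g,\eta}q_{g,\eta}\prod_{r\le t}\frac{\exp(\eta\int g_r\,dP-2\eta^2\int g_r^2\,dP)}{1+\eta g_r(O_r)}.$$

For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. Hence $M_t'$ is also a nonnegative supermartingale with $M_0'\le1$. Let $\Xi=1+\log(1\vee M_N)+\log(1\vee M_N')$. Markov's inequality gives it an exponential tail.

Multiplying the $(g,\eta)$ terms of the two sums yields

$$q_{g,\eta}^2\exp\{N(\eta\bar Eg-2\eta^2\bar Eg^2)\}\le M_NM_N'\le e^{\Xi}.$$

Take logarithms and give $\eta$ the sign of $\bar Eg$ to obtain (14). ∎

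### A.5 Proof of Theorem 4.1

The estimator is bounded, so we may assume that $\kappa\lambda^2$ is below a small constant. Fix an arm and a half of the sample, and work on the event in Lemma A.4.

Let $\xi$ be the maximum of $|\bar Eg|$ over the principal tests. Taking $i=0$ in (14) gives $\xi\le C\Xi/\sqrt n$. Taking $2^i$ of order $\sqrt{\log p}$ gives $|\bar Eg|\le C\Xi\lambda$ for every test. This has the following consequence.

$(*)$ If the dictionary element in a test is replaced by a function that is $k$-small at the same stage, the resulting value of $|\bar Eg|$ is at most $C\Xi k\lambda^2$.

Since $\pi\theta_w=E[Da_1m_1]$, the identities (13) express the bias as

$$\bar E\Gamma_t^w-\pi\theta_w=-T-J(\alpha_1),\qquad T=\bar E[D(a_1-\alpha_1)(m_1-f_1)]. \tag{15}$$

**Second stage.** At least one of $a_2-\hat a_2$ and $m_2-\hat m_2$ is $\kappa_2$-small. In the first case, write

$$J(u)=\bar E[u(\hat a_2-\alpha_2)e_2^m]+\bar E[u(a_2-\hat a_2)e_2^m].$$

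In the second case, write

$$J(u)=\bar E[u(\hat m_2-f_2)e_2^a]+\bar E[u(m_2-\hat m_2)e_2^a].$$

For $u\in\{\alpha_1,\hat a_1-\alpha_1\}$, the first term is the average of a principal test and the second is covered by $(*)$. Thus

$$|J(\alpha_1)|+|J(\hat a_1-\alpha_1)|\le2\xi+C\Xi\kappa_2\lambda^2. \tag{16}$$

If $u$ is instead $k_1$-small at the first stage, the first term is covered by $(*)$ and the second by the Cauchy–Schwarz inequality. Then

$$|J(u)|\le C\Xi(k_1+\kappa_2)\lambda^2. \tag{17}$$

**First stage.** If $l_1\le k_1$, then $m_1-\hat m_1$ is $(l_1+\kappa_2)$-small, and (13) gives

$$T=\bar E[(\hat m_1-f_1)e_1^a]+\bar E[(m_1-\hat m_1)e_1^a].$$

By $(*)$, $|T|\le\xi+C\Xi(l_1+\kappa_2)\lambda^2$.

If $k_1<l_1$, then $a_1-\hat a_1$ is $k_1$-small, and (13) gives

$$T=\bar E[(\hat a_1-\alpha_1)e_1^m]+\bar E[(a_1-\hat a_1)e_1^m]+J(\hat a_1-\alpha_1)+J(a_1-\hat a_1).$$

By $(*)$, (16) and (17), $|T|\le3\xi+C\Xi(k_1+\kappa_2)\lambda^2$.

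**Conclusion.** In both cases, (10), (15) and (16) imply

$$|\bar E\Gamma_t^w-\pi\theta_w|\le5\xi+C\Xi\kappa\lambda^2. \tag{18}$$

The difference $N^{-1}\sum_t\Gamma_t^w(O_t)-\bar E\Gamma_t^w$ is an average of bounded martingale differences, so its mean square is at most $C/n$. The failure of the event in Lemma A.4 contributes at most $C/n$ to the mean squared error.

It follows that the average of $\Gamma_t^1-\Gamma_t^0$ over both halves estimates $\pi\tau$ with root mean squared error at most $C(n^{-1/2}+\kappa\lambda^2)$. Finally, $\pi\ge2/B$, and $\hat\pi=n^{-1}\sum_iG_i$ has variance at most $1/n$. Thus $\hat\pi\ge1/B$ except with probability $C/n$, and division and truncation preserve the bound. ∎

### A.6 Proof of Theorem 4.2

It suffices to argue along an arbitrary sequence of distributions in $\mathcal P$. Since $\bar\kappa\lambda^2\to0$, Lemma A.4 shows that all four pilots are consistent in $L^2(P)$.

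We first show that the forecasts are consistent on average. By (13),

$$\bar E[R(a_2-\alpha_2)^2]=\bar E[(\hat a_2-\alpha_2)e_2^a]+\bar E[(a_2-\hat a_2)e_2^a]\le\xi+C\|a_2-\hat a_2\|_{P,2}=o_P(1).$$

The same argument applies to $m_2-f_2$ and $a_1-\alpha_1$. For $m_1-f_1$ there is the additional term $J(m_1-f_1)$, which is $o_P(1)$ by the second-stage bounds. By overlap, the factors $R$ and $D$ can be dropped. Hence all four forecast errors $u$ satisfy $\bar Eu^2=o_P(1)$.

Every principal test contains the difference between a pilot and its forecast. Therefore $\bar Eg^2=o_P(1)$ for each principal test. Apply (14) with $i$ fixed, let $n\to\infty$, and then let $i\to\infty$. This gives $\sqrt n\,\xi=o_P(1)$. Since $\sqrt n\,\kappa\lambda^2\to0$ by (3), the bias in (18) is $o_P(n^{-1/2})$.

Consistency of the forecasts also gives $\bar E(\Gamma_t^w-\Gamma^w)^2=o_P(1)$. This quantity is bounded, so its expectation tends to zero. The martingale

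$$\frac1{\sqrt N}\sum_{t=1}^N\left\{(\Gamma_t^w-\Gamma^w)(O_t)-\int(\Gamma_t^w-\Gamma^w)\,dP\right\}$$

therefore tends to zero in mean square. Since $\int\Gamma^w\,dP=\pi\theta_w$, each $\Gamma_t^w$ may be replaced by $\Gamma^w$ in the sample average at a cost of $o_P(n^{-1/2})$.

Combining the arms and the halves, the estimator before truncation satisfies

$$\sqrt n(\hat\tau-\tau)=\frac1{\hat\pi\sqrt n}\sum_{i=1}^n(\Gamma^1-\Gamma^0-G\tau)(O_i)+o_P(1)=\frac1{\sqrt n}\sum_{i=1}^n\psi_P(O_i)+o_P(1).$$

Because $|\tau|\le2$, truncation is inactive with probability tending to one. ∎
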